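# Sharp Convergence Bounds for Block-Counter Preconditioners in PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Huang (J. Comput. Math. 32 (2014) 272–283) estimated eigenvector condition numbers and GMRES convergence factors for Bai's block-counter-diagonal and block-counter-triangular preconditioners. We determine the smallest eigenvector condition numbers exactly in the mass-matrix norm. In the triangular case this replaces a bound of order $h^{-4}$ by a constant on quasi-uniform meshes, and in the diagonal case it corrects the earlier estimate. For every regularization parameter $\beta>0$, we enclose the worst-case GMRES residual between explicit multiples of a scalar minimax quantity. We then prove a lower bound for this quantity on every quasi-uniform family of Lagrange finite element meshes. Consequently, for a sufficiently small fixed tolerance and $0<\beta\le h^2$, both methods need $\Theta(1+\sqrt\beta\,h^{-2})$ steps for the worst initial residual. For bilinear elements on the unit square this law extends to $\beta\le h$, but it fails for fixed $\beta$.

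*Mathematics subject classification:* 65F08, 65F10, 41A17.

*Key words:* PDE-constrained optimization, GMRES method, Preconditioner, Condition number, Lower bound.

## 1. Introduction

A preconditioner that needs only mass-matrix solves is cheap to apply, so its value depends on the number of Krylov steps it requires. We study this number for the distributed control problem

$$\min_{u,f}\ \tfrac12\|u-u_*\|_2^2+\beta\|f\|_2^2\quad\text{subject to}\quad-\nabla^2u=f\ \text{ in }\Omega,$$

with Dirichlet data on $\partial\Omega_1$ and Neumann data on the rest of the boundary. Galerkin discretization gives the optimality system

$$A\mathbf x\equiv\begin{pmatrix}2\beta M&0&-M\\0&M&K^T\\-M&K&0\end{pmatrix}\begin{pmatrix}\mathbf f\\\mathbf u\\\lambda\end{pmatrix}=\begin{pmatrix}0\\\mathbf b\\\mathbf d\end{pmatrix},$$

where $M,K\in\mathbb R^{m\times m}$ are the mass and stiffness matrices. Bai [2] introduced the preconditioners

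$$P_{BCD}=\begin{pmatrix}0&0&-M\\0&M&0\\-M&0&0\end{pmatrix},\qquad P_{BCT}=\begin{pmatrix}0&0&-M\\0&M&K^T\\-M&K&0\end{pmatrix}$$

and found the eigenvalues of $B_D=P_{BCD}^{-1}A$ and $B_T=P_{BCT}^{-1}A$. Related preconditioners appear in [18]. Others, such as that of [13], are robust in $h$ and $\beta$ but need elliptic solves.

Let $v_1,\dots,v_m$ be the eigenvalues of $M^{-1}KM^{-1}K^T$, and put

$$\alpha=2\beta,\quad\sigma_l=\sqrt{v_l},\quad p=\alpha v_{\max},\quad t=(v_{\min}^{-1}+v_{\min}^{-2})^{1/2},\quad\theta=2\operatorname{arsinh}(p^{-1/2}).$$

The closest earlier convergence analysis is that of Zhang and Huang.

**Theorem 1.1** (Theorems 2.1 and 2.2 in [19]). *The matrices $X_{PBCD}$ and $X_{PBCT}$ chosen in [19] satisfy*

$$\kappa_2(X_{PBCD})\le\Delta_1:=\kappa_2(M)\sqrt{\max_l\{v_l,1\}\max_l\{v_l^{-1},1\}},$$

$$\kappa_2(X_{PBCT})\le\Delta_2:=(2+\sqrt3)\kappa_2(M)\sqrt{\max_l\{v_l^2,v_l,1\}\max_l\{v_l^{-2},v_l^{-1},1\}}.$$

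For small $p$, they combined these constants with the respective convergence factors

$$\sqrt2\,p^{1/3}\qquad\text{and}\qquad\frac{p}{\sqrt2(1+p/2)+\sqrt{2+2p-p^2/2}},\tag{1.1}$$

and they left the improvement of $\Delta_2$ for future work.

**Remark 1.1.** The matrix $X_{PBCD}$ is block diagonal. It is not an eigenvector matrix of $B_D$, because $B_D$ maps $(\mathbf x,0,0)$ to $(\mathbf x,0,-\alpha\mathbf x)$. Theorem 2.1 below gives the correct condition number.

We consider unrestarted, left-preconditioned GMRES in exact arithmetic, with worst-case residual

$$\psi_k(B)=\max_{\mathbf r\ne0}\ \min_{\deg\phi\le k,\ \phi(0)=1}\frac{\|\phi(B)\mathbf r\|_2}{\|\mathbf r\|_2}.$$

Here vectors and polynomials are real. A particular initial residual may give faster convergence. Let $\kappa^*(B)$ be the smallest 2-norm condition number of a complex eigenvector matrix of $B$. With $W=\operatorname{diag}(M,M,M)$, let $\psi_k^W(B)$ and $\kappa_W^*(B)$ be the same quantities for $W^{1/2}BW^{-1/2}$. They correspond to the $L^2$ norm of finite element functions, and

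$$\kappa_2(M)^{-1/2}\le\frac{\psi_k(B)}{\psi_k^W(B)},\ \frac{\kappa^*(B)}{\kappa_W^*(B)}\le\kappa_2(M)^{1/2},\tag{1.2}$$

where the two residuals vanish together. Finally, define

$$e_n=\min_{\deg q\le n,\ q(0)=1}\ \max_l|q(1+\alpha v_l)|,$$

and define $e_n^+$ in the same way with $|q(1)|$ included in the maximum. The Chebyshev polynomial of $[1,1+p]$ gives

$$e_n\le e_n^+\le1/\cosh(n\theta).\tag{1.3}$$

We compute $\kappa_W^*$ exactly and compare $\psi_k^W$ with $e_{\lfloor k/3\rfloor}$ and $e_k^+$. The harder question is whether (1.3) reflects the behavior of an actual finite element matrix, since a discrete spectrum can give much faster convergence [3]. Lower bounds over a class of matrices, as in [10], do not answer this. Our main lower bound, Theorem 3.1, is

$$e_n\ge\exp\bigl(-C(n\theta+1/n)\bigr),\qquad1\le n\le c/h,$$

for every $\beta>0$ on every quasi-uniform mesh family.

The proof combines two known themes. One is that locality limits Krylov methods; see [15]. The other is the relation between optimal smoothness of Green's functions and thickness of real sets [1, 4, 5, 6]. We need a version of the latter for finite sets and a fixed polynomial degree, which we prove as Lemma 3.3.

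Section 2 treats the two preconditioned matrices, and Section 3 proves the lower bound. Section 4 examines the example of [2, 19]. Section 5 concludes the paper.

## 2. Convergence Analysis of the Preconditioned GMRES

In this section $M$ is any symmetric positive definite matrix, $K$ is any nonsingular real matrix, and $\beta>0$.

**Lemma 2.1.** *The matrices $W^{1/2}B_DW^{-1/2}$ and $W^{1/2}B_TW^{-1/2}$ are orthogonally similar to $\bigoplus_l(I+N_l)$ and $\bigoplus_l(I+\alpha v_l\Pi_l)$, respectively, where*

$$N_l=\begin{pmatrix}0&\sigma_l&0\\0&0&\sigma_l\\\alpha&0&0\end{pmatrix},\qquad\Pi_l=\begin{pmatrix}1&0&0\\-\sigma_l^{-1}&0&0\\\sigma_l^{-2}&0&0\end{pmatrix}.$$

*Proof.* With $\hat K=M^{-1/2}KM^{-1/2}$, the two matrices are

$$I+\begin{pmatrix}0&-\hat K&0\\0&0&\hat K^T\\-\alpha I&0&0\end{pmatrix},\qquad I+\alpha\begin{pmatrix}\hat K\hat K^T&0&0\\\hat K^T&0&0\\-I&0&0\end{pmatrix}.$$

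Take a singular value decomposition $\hat K=U\operatorname{diag}(\sigma_l)V^T$, transform by $\operatorname{diag}(-U,V,U)$, and group the coordinates by $l$. □

We also use the equality of worst-case and ideal GMRES for symmetric matrices [11, 12]. It says that $\psi_n$ of such a matrix equals the minimax value over its spectrum. In particular, there are weights $\omega_l\ge0$ with sum one such that

$$\sum_l\omega_l\,q(1+\alpha v_l)^2\ge e_n^2\,q(0)^2\qquad(\deg q\le n).\tag{2.1}$$

### 2.1. Convergence with $P_{BCD}$

**Theorem 2.1.** *We have*

$$\kappa_W^*(B_D)=\max_l\max\{\sigma_l/\alpha,\ \alpha/\sigma_l\}^{2/3}.$$

*For every $k\ge0$, with $n=\lfloor k/3\rfloor$,*

$$\frac{e_n}{\sqrt{1+t^2}}\le\psi_k^W(B_D)\le e_n.\tag{2.2}$$

*Proof.* Put $\tau_l=(\alpha v_l)^{1/3}$ and $s_l=(\sigma_l/\alpha)^{1/3}$. If $\zeta^3=1$, then $(s_l,\zeta,\zeta^2/s_l)^T/\sqrt3$ is an eigenvector of $N_l$ for $\tau_l\zeta$. The matrix of these three vectors is $\operatorname{diag}(s_l,1,s_l^{-1})$ times a unitary matrix. Hence $\kappa_W^*\le\max_l\max\{s_l^2,s_l^{-2}\}$.

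Conversely, every eigenvector matrix $X$ of a diagonalizable matrix $B$ satisfies

$$\|f(B)\|_2\le\kappa_2(X)\quad\text{whenever }|f|\le1\text{ on the spectrum.}\tag{2.3}$$

The functions $f(z)=((z-1)/|z-1|)^j$, $j=1,2$, give the blocks $N_l/\tau_l$ and $N_l^2/\tau_l^2$. These contain the entries $s_l^{-2}$ and $s_l^2$, which proves the formula.

For (2.2) we use the cyclic identity $N_l^3=\alpha v_lI$; compare [17]. The polynomial $\phi(z)=q(1+(z-1)^3)$ satisfies $\phi(0)=q(0)$ and $\phi(I+N_l)=q(1+\alpha v_l)I$. This gives the upper bound.

Any admissible $\phi$ can be written as

$$\phi(1+w)=\sum_{j=0}^2w^jq_j(1+w^3),\qquad\deg q_j\le n,\qquad q_0(0)-q_1(0)+q_2(0)=1.$$

Take the unit vector with blocks $(0,0,\sqrt{\omega_l})^T$. By (2.1) and the Cauchy–Schwarz inequality, its residual has squared norm

$$\sum_l\omega_l\sum_{j=0}^2v_l^j\,q_j(1+\alpha v_l)^2\ge e_n^2\sum_{j=0}^2v_{\min}^j\,q_j(0)^2\ge\frac{e_n^2}{1+t^2}.\qquad\square$$

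**Remark 2.1.** Fix $M$ and $K$, and let $\beta\to0$. Then $\kappa^*(B_D)$ grows like $\beta^{-2/3}$, while $\Delta_1$ is constant. Also, $\psi_2(B_D)$ stays bounded away from zero, since $e_0=1$. Thus the residual estimate $(\sqrt2p^{1/3})^k\Delta_1$ of [19] does not hold for all initial residuals.

### 2.2. Convergence with $P_{BCT}$

**Theorem 2.2.** *We have $\kappa_W^*(B_T)=t+\sqrt{1+t^2}$. For every $k\ge0$,*

$$e_k^+\le\psi_k^W(B_T)\le\bigl(t+\sqrt{1+t^2}\bigr)e_k^+.\tag{2.4}$$

*Proof.* We use the classical relation between conditioning and spectral projectors [9]. Put $t_l=(v_l^{-1}+v_l^{-2})^{1/2}$. In block $l$, complete

$$\mathbf a_1=(1,0,0)^T,\qquad\mathbf a_2=t_l^{-1}(0,-\sigma_l^{-1},\sigma_l^{-2})^T$$

to an orthonormal basis by a vector $\mathbf a_3$. Then $\mathbf a_2$ and $\mathbf a_3$ are eigenvectors for $1$, and $\mathbf y_l=(\mathbf a_1+t_l\mathbf a_2)/\sqrt{1+t_l^2}$ is an eigenvector for $1+\alpha v_l$. Their Gram matrix has eigenvalues $1$ and $1\pm t_l/\sqrt{1+t_l^2}$. Since $\max_lt_l=t$, the resulting eigenvector matrix has condition number $t+\sqrt{1+t^2}$.

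Now apply (2.3) with $f(1)=-1$ and $f=1$ at the other eigenvalues. Block $l$ becomes $2\Pi_l-I$, which acts on $\mathbf a_1,\mathbf a_2$ as $\left(\begin{smallmatrix}1&0\\2t_l&-1\end{smallmatrix}\right)$. This matrix has norm $t_l+\sqrt{1+t_l^2}$, so the condition number is optimal.

The upper bound in (2.4) follows by diagonalization. The vectors $\mathbf y_1,\dots,\mathbf y_m$, together with $\mathbf a_3$ from one block, are orthonormal eigenvectors. On their span the operator is symmetric with spectrum $\{1\}\cup\{1+\alpha v_l\}$, so its worst-case residual there is $e_k^+$. □

**Remark 2.2.** By (1.2),

$$\kappa^*(B_T)\le\sqrt{\kappa_2(M)}\,\bigl(t+\sqrt{1+t^2}\bigr)\le(\sqrt2+\sqrt3)\sqrt{\kappa_2(M)}\max\{1,v_{\min}^{-1}\}<\Delta_2.$$

The convergence factors supplied by (1.3) are $e^{-\theta/3}$ and $e^{-\theta}$, where

$$e^{-\theta}=\frac{p}{2+p+2\sqrt{1+p}}.$$

They are less than one for every $\beta>0$. They are also smaller than the factors (1.1), where those are defined, by at least a factor $\sqrt2$.

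## 3. Lower Bounds for Finite Element Matrices

We now make the following assumption.

**(FE)** The domain $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polyhedron, and $\partial\Omega_1$ has positive surface measure. The matrices $M$ and $K$ come from the nodal basis of conforming Lagrange elements of fixed degree. The meshes form a shape-regular, quasi-uniform family of simplices or parallelotopes resolving $\partial\Omega_1$, with largest element diameter $h$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on these data and never on $h$ or $\beta$. We use the following standard facts.

- The matrix $K$ is symmetric positive definite, $\kappa_2(M)\le C$, $\sigma_{\min}\ge c$, and $\sigma_{\max}\asymp h^{-2}$.
- The basis function of a node $x_i$ is supported within distance $h$ of $x_i$. Each row of $M$ and $K$ has boundedly many nonzero entries, and these satisfy $|x_i-x_j|\le h$.
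- A ball in $\Omega$ of radius $r\ge2h$ contains $\asymp(r/h)^d$ nodes.

Let $H=M^{-1}K/\sigma_{\max}$, with spectrum $E=\{\sigma_l/\sigma_{\max}\}\subset(0,1]$. For a compact set $F$, write $\|R\|_F=\max_F|R|$.

### 3.1. Consequences of Locality

**Lemma 3.1.** *Under (FE), there is a constant $a_0\in(0,1]$ such that, for all integers $1\le D\le c/h$ and all real polynomials $R$ of degree at most $D$,*

$$|R(-a_0^2/D^2)|\le C_0\bigl(\|R\|_E+e^{-D}\|R\|_{[0,1]}\bigr).\tag{3.1}$$

*Proof.* Fix $x_0\in\Omega$. Put $r=\Lambda Dh$ and $s=a_0^2/D^2$. We shall choose $\Lambda\ge4$ first, then $a_0$, and finally $c$ so small that the ball of radius $2r$ about $x_0$ lies in $\Omega$.

Since $M^{-1}$ is not sparse, we use exponential weights in the manner of Combes and Thomas [8]. Let

$$Y=\operatorname{diag}\bigl(\exp(\gamma\max\{r-|x_i-x_0|,0\}/h)\bigr).$$

The entries of $YMY^{-1}-M$ are bounded by $(e^\gamma-1)|M_{ij}|$. Its norm is therefore at most $C(e^\gamma-1)\|M\|_2$, and the same argument applies to $K$. Fix a small $\gamma>0$, independent of $r$, so that

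$$\|YM^{-1}Y^{-1}\|_2\le2\|M^{-1}\|_2,\qquad\|YKY^{-1}\|_2\le2\|K\|_2.$$

As $\|K\|_2\le\sigma_{\max}\|M\|_2$, it follows that $\|YHY^{-1}\|_2\le4\kappa_2(M)$.

Write $R(x)=R(-s)+(x+s)q(x)$. The sum of the absolute values of the coefficients of $R$ is at most $C^D\|R\|_{[0,1]}$, as its Chebyshev expansion shows. Since $s\le1$, a bound of the same form holds for the coefficients of $q$. Thus

$$\|Yq(H)Y^{-1}\|_2\le C_1^D\|R\|_{[0,1]},$$

with $C_1$ independent of $\Lambda$ and $a_0$. Choose $\Lambda$ so that $\gamma\Lambda/2\ge1+\log C_1$.

We next construct a vector that solves a shifted equation near $x_0$. Let $\mathcal I=\{i:|x_i-x_0|\le r\}$, and let $\chi$ be the indicator vector of the nodes within distance $r+2h$ of $x_0$. Its finite element function equals one on the ball of radius $r+h$, so $K\chi$ vanishes on $\mathcal I$. Let $\mathbf w$, supported on $\mathcal I$, solve

$$\bigl((K+s\sigma_{\max}M)\mathbf w\bigr)_i=-s\sigma_{\max}(M\chi)_i\qquad(i\in\mathcal I).$$

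Poincaré's inequality on the ball of radius $2r$ gives

$$\|\mathbf w\|_M^2\le Cr^2\,\mathbf w^TK\mathbf w\le Cr^2s\sigma_{\max}\|\mathbf w\|_M\|\chi\|_M.$$

Hence $\|\mathbf w\|_2\le C\Lambda^2a_0^2\|\chi\|_2$.

Let $Z$ be the coordinate projection onto the nodes within distance $r/2$ of $x_0$. Counting nodes shows that $\|\chi\|_2\le C\|Z\chi\|_2$. For small $a_0$, the vector $\mathbf z=\chi+\mathbf w$ therefore satisfies $0<\|\mathbf z\|_2\le C\|Z\mathbf z\|_2$.

The vector $(K+s\sigma_{\max}M)\mathbf z$ vanishes on $\mathcal I$, so $Y$ leaves it unchanged. This gives $\|Y(H+sI)\mathbf z\|_2\le4\kappa_2(M)\|\mathbf z\|_2$. Now take norms in

$$R(-s)Z\mathbf z=ZR(H)\mathbf z-(ZY^{-1})\bigl(Yq(H)Y^{-1}\bigr)Y(H+sI)\mathbf z.$$

Since $\|R(H)\|_2\le\sqrt{\kappa_2(M)}\|R\|_E$ and $\|ZY^{-1}\|_2\le e^{-\gamma\Lambda D/2}$, we obtain (3.1). □

The last term of (3.1) can be removed.

**Lemma 3.2.** *Under (FE), there are constants $\Gamma\ge1$ and $a\in(0,1]$ such that, for $1\le n\le c/h$,*

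$$|R(-a^2/n^2)|\le\Gamma\|R\|_E\quad\text{for all real }R\text{ with }\deg R\le2n.\tag{3.2}$$

*Proof.* Fix $\tau\in(0,1/4)$ so small that $a_0^2/(\tau L^2)\ge2C_0$, where $L=\lceil\log(2/\tau^2)\rceil$. Put $\ell=2n$, and decrease $c$ so that Lemma 3.1 applies to all $D\le(L+2)\ell$.

Let $V$ be monic of degree at most $\ell$, with all its zeros $z_j$ in $[0,1]$. We claim that

$$\|V\|_E\ge(\tau^2/2)^\ell.\tag{3.3}$$

With $T_\ell$ the classical Chebyshev polynomial, set

$$R_0(x)=T_\ell(1-x/\tau)\prod_{z_j>\tau}(1-x/z_j).$$

Estimating the factors separately gives

$$|R_0|\le1\ \text{on }[0,2\tau],\qquad|R_0|\le(2/\tau^2)^\ell|V|\le e^{L\ell}\ \text{on }[2\tau,1].$$

Take $D=L\ell\ge\deg R_0$. Since $T_\ell(1+u)\ge1+\ell^2u$ for $u\ge0$, we have $R_0(-a_0^2/D^2)>2C_0$. Hence (3.1) forces $|R_0(x)|>1$ for some $x\in E$. This point exceeds $2\tau$, and (3.3) follows.

Now let $R=b\prod_j(x-z_j)$ have degree at most $\ell$ and arbitrary complex zeros. Let $z_j'$ be the point of $[0,1]$ nearest to $z_j$. Considering $|z_j|\le2$ and $|z_j|>2$ separately, we find

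$$|x-z_j|\ge\tfrac13(1+|z_j|)\,|x-z_j'|\qquad(0\le x\le1).$$

Thus (3.3) yields

$$\|R\|_{[0,1]}\le|b|\prod_j(1+|z_j|)\le(6/\tau^2)^\ell\|R\|_E.$$

Applying (3.1) with $D=(L+2)\ell$ proves (3.2), with $\Gamma=\max\{1,2C_0\}$ and $a=a_0/(2L+4)$. □

### 3.2. Passing to the Squared Spectrum

Lemma 3.2 concerns polynomials in $H$, whereas $e_n$ concerns polynomials in $H^2$. To connect them we use basic potential theory [14] and the following facts.

Let $F\subset\mathbb R$ be compact with more than $n$ points. Its Chebyshev polynomial $T$ of degree $n$, normalized by $\|T\|_F=1$, alternates between $\pm1$ at $n+1$ points of $F$. This has three consequences.

**(C1)** The set $G=T^{-1}([-1,1])$ satisfies $F\subset G\subset\operatorname{conv}F$. It is a union of $n$ intervals with disjoint interiors, each containing one zero of $T$.

**(C2)** If $\deg Q\le n$ and $x\in\mathbb R\setminus\operatorname{conv}F$, then $|Q(x)|\le|T(x)|\,\|Q\|_F$. This follows by Lagrange interpolation at the alternation points.

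**(C3)** For infinite $F$, the Green's function of $\overline{\mathbb C}\setminus G$ with pole at infinity is $n^{-1}\log|T+\sqrt{T^2-1}|$. The equilibrium measure of $G$ gives mass at most $1/n$ to each gap of $F$, that is, to each bounded component of $\mathbb R\setminus F$ [7, Theorems 2.2 and 2.4].

**Lemma 3.3.** *Let $E\subset(0,1]$ be any finite set satisfying (3.2) for some $n\ge1$, $\Gamma\ge1$ and $a\in(0,1]$. Then, for all real $Q$ with $\deg Q\le n$ and all $\delta>0$,*

$$|Q(-\delta^2)|\le\exp\bigl(C(n\operatorname{arsinh}\delta+1/n)\bigr)\max_{x\in E}|Q(x^2)|,$$

*where $C$ depends only on $\Gamma$ and $a$.*

*Proof.* By (3.2), $E$ has more than $2n$ points. By (C2), we may assume that $Q$ is the normalized Chebyshev polynomial of $\{x^2:x\in E\}$. Write

$$P(z)=Q(z^2)=P(0)\prod_{j=1}^n(1-z^2/z_j^2),\qquad0<z_1<\dots<z_n<1.$$

Then $|P(0)|>1$. Set

$$y=a/n,\qquad u=\log^+|P|,\qquad U(r)=\log|P(\mathrm ir)|,\qquad F=\{x>0:|P(x)|\le1\}.$$

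The function $U$ is positive and increasing, and $u(z)\le U(|z|)$. By (C1), $E\subset F\subset(0,1]$. The gaps of $F$ lie in distinct intervals $(z_j,z_{j+1})$. We must estimate $U(\delta)$.

*Step 1: the zeros.* As in the Bernstein–Szegő construction [16], define a real polynomial $S$ of degree at most $n$ by

$$S(\xi^2)=\tfrac12\prod_j(1-\mathrm i\xi/\sqrt{z_j})^2+\tfrac12\prod_j(1+\mathrm i\xi/\sqrt{z_j})^2.$$

For $x\ge0$ we have $|S(x)|\le\prod_j(1+x/z_j)$. Hence $R(x)=P(0)S(x)\prod_j(1-x/z_j)$ satisfies $|R|\le|P|\le1$ on $E$. Evaluating at $-y^2$ and using (3.2) gives

$$\log|P(0)|+2\sum_j\log(1+y/\sqrt{z_j})\le\log(2\Gamma).$$

We use $\log(1+s)\ge s/(1+s)$ for $s\ge0$, together with

$$\log(1+4/z_j^2)\le4\log(1+2/\sqrt{z_j})\le(8/y)\log(1+y/\sqrt{z_j}).$$

These inequalities show that

$$\sum_j\frac1{\sqrt{z_j}+y}\le Cn,\qquad U(2)\le Cn.\tag{3.4}$$

*Step 2: two harmonic functions.* Let $T$ and $G$ be associated with $F$ and the degree $n$ as above. Let $g$ and $\mu$ be the Green's function and equilibrium measure of $G$. Let $g_0$ and $\nu$ be those of $[0,1]$, so that $d\nu=dx/(\pi\sqrt{x(1-x)})$. By (C3) and (3.2), $ng(-y^2)\le\log(2\Gamma)$.

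The harmonic measure of $\overline{\mathbb C}\setminus[0,1]$ at $-y^2$ is

$$\frac{y\sqrt{1+y^2}}{x+y^2}\,d\nu(x).\tag{3.5}$$

The function $g-g_0$ is bounded and harmonic in that domain, with boundary values $g$. The integral of $g$ against (3.5) is therefore at most $g(-y^2)$. It follows that

$$\int_{y^2}^1g(x)x^{-3/2}\,dx\le C.\tag{3.6}$$

The polynomial $P$ may be large on $G\setminus F$, and a second function accounts for this set. On $G$, put $w(\xi)=0$ for $\xi\in F$ and $w(\xi)=(\sqrt\xi+y)^{-1}$ otherwise. Extend $w$ to $\overline{\mathbb C}\setminus G$ by solving the Dirichlet problem. Then $w$ is bounded and nonnegative. It is continuous except at finitely many points, which do not affect the maximum principle. By (C3) and (3.4),

$$\frac1\pi\int_0^1\frac{w(x)}{\sqrt x}\,dx\le\int w\,d\nu=w(\infty)=\int w\,d\mu\le\frac1n\sum_j\frac1{\sqrt{z_j}+y}\le C.\tag{3.7}$$

*Step 3: a local estimate.* Fix $x\in[y^2,1]$, and consider the disc $|z-x|\le x$. On it, $u\le U(2x)$.

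Writing $z=\sin^2(\zeta/2)$ gives $g_0(z)=|\operatorname{Im}\zeta|$ and

$$|\operatorname{Im}z|\le\sqrt{|z|}\sinh g_0(z),\qquad\sinh^2(g_0(z)/2)\le|z|.$$

For $|z|\le2$, the second inequality implies $\sinh g_0\le2.2\,g_0$. Since $g_0\le g$, we obtain $|\operatorname{Im}z|\le4\sqrt x\,g(z)$ on the disc.

Define

$$V(z)=\frac{\operatorname{Re}\bigl((z-x)^2\bigr)}{x^2}+\frac{8g(z)}{\sqrt x}+3\sqrt x\,w(z),$$

which is harmonic off $G$. On the boundary circle, the first term equals $1-2(\operatorname{Im}z)^2/x^2$, which is at least $1-2|\operatorname{Im}z|/x$. Hence $V\ge1$ there.

On the real axis the first term is nonnegative. Within the disc we therefore have $V\ge0$ on $F$, where $u=0$. We also have $V\ge1$ on $G\setminus F$, because $\sqrt\xi+y\le3\sqrt x$ for $\xi\le2x$. The maximum principle gives $u\le U(2x)V$ throughout the disc.

Put $b(x)=1$ for $0<x<y^2$, and otherwise put

$$b(x)=\min\{1,\ 8g(x)/\sqrt x+3\sqrt x\,w(x)\}.$$

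Evaluating at the center of the disc and using (3.6) and (3.7), we get

$$u(x)\le U(2x)\,b(x)\quad(0<x\le1),\qquad\int_{y^2}^1b(x)\frac{dx}x\le C.\tag{3.8}$$

This integral is an analogue of the one in Benedicks' criterion [4].

*Step 4: iteration over scales.* The function $\log|Q|-ng_0$ is subharmonic and bounded above off $[0,1]$, and $g_0(-\delta^2)=2\operatorname{arsinh}\delta$. Use (3.5) with $\delta$ in place of $y$, and replace the integration variable by its square. For $0<\delta\le1$, (3.8) gives

$$U(\delta)\le2n\delta+\int_0^1\frac{\delta\,U(2x)\,b(x)}{(x^2+\delta^2)\sqrt{1-x^2}}\,dx.$$

Let

$$\delta_j=2^{-j},\qquad m_j=U(\delta_j)/\delta_j,\qquad\gamma_j=\delta_j^{-1}\int_0^{\delta_j}b\,dx.$$

By (3.4), $m_0\le Cn$. For $\delta=\delta_j$ with $j\ge1$, the range $[1/2,1]$ contributes at most $Cn\delta_j$ to the integral. The range $(\delta_{i+1},\delta_i]$, $1\le i<j$, contributes at most $C\delta_j\gamma_im_{i-1}$. The range $(0,\delta_j]$ contributes at most $C\delta_j\gamma_jm_{j-1}$. Thus

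$$m_j\le Cn+C\sum_{i=1}^j\gamma_im_{i-1},$$

and induction gives $m_j\le Cn\prod_{i=1}^j(1+C\gamma_i)$. If $\delta_j\ge y^2$, then $b\le1$ and (3.8) imply

$$\sum_{i=1}^j\gamma_i\le2\int_0^1\frac{b(x)\,dx}{\max\{x,\delta_j\}}\le C.$$

By monotonicity, $U(\delta)\le Cn\delta$ for $y^2\le\delta\le1$. For $\delta<y^2$ we have $U(\delta)\le U(y^2)\le C/n$. For $\delta>1$, the product formula gives $U(\delta)\le U(1)+2n\log\delta$. These three estimates prove the lemma. □

### 3.3. The Number of GMRES Steps

For $B=B_D$ or $B=B_T$, let $k(\varepsilon)$ be the least $k$ with $\psi_k(B)\le\varepsilon$.

**Theorem 3.1.** *Under (FE), for every $\beta>0$,*

$$\exp\bigl(-C(n\theta+1/n)\bigr)\le e_n\le e_n^+\le\frac1{\cosh(n\theta)}\qquad(1\le n\le c/h).\tag{3.9}$$

*There is an $\varepsilon_0\in(0,1)$, independent of $h$ and $\beta$, such that both preconditioners satisfy*

$$c\min\Bigl\{1+\frac{\log(1/\varepsilon)}\theta,\ \frac1h\Bigr\}\le k(\varepsilon)\le C\Bigl(1+\frac{\log(1/\varepsilon)}\theta\Bigr)\qquad(0<\varepsilon\le\varepsilon_0).\tag{3.10}$$

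*In particular, for fixed $\varepsilon\le\varepsilon_0$, with constants that also depend on $\varepsilon$,*

$$k(\varepsilon)\asymp1+\sqrt\beta\,h^{-2}\tag{3.11}$$

*uniformly for $0<\beta\le h^2$. For any choice $\beta=\beta(h)$, this count stays bounded as $h\to0$ if and only if $\beta=O(h^4)$.*

*Proof.* Let $\deg q\le n$ and $q(0)=1$. Apply Lemmas 3.2 and 3.3 to $Q(x)=q(1+px)$ with $\delta=p^{-1/2}$. Since $Q(-\delta^2)=1$, this gives the lower bound in (3.9). The remaining inequalities are (1.3).

Both $t$ and $\kappa_2(M)$ are bounded. Hence (1.2), (1.3), (2.2) and (2.4) give

$$\psi_k\le Ce^{-\lfloor k/3\rfloor\theta}\quad(k\ge0),\qquad\psi_k\ge c\,e_k\ge c_1e^{-Ck\theta}\quad(1\le k\le c/h),$$

with $0<c_1<1$. Taking $\varepsilon_0=c_1^2$ proves (3.10). The last two assertions follow from $1+1/\theta\asymp1+\sqrt p\asymp1+\sqrt\beta\,h^{-2}$. □

## 4. Results for the Model Example

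**Example 4.1** ([2, 19]). Let $\Omega$ be the unit square with Dirichlet conditions. Use bilinear elements on a uniform grid, and let $h=1/J$ now denote the grid spacing.

The tensor-product structure gives $\kappa_2(M)<9$ and

$$\{\sigma_l\}=\{\mu_i+\mu_j:1\le i,j<J\},\qquad\mu_j=\frac6{h^2}\,\frac{1-\cos j\pi h}{2+\cos j\pi h}.$$

Since $\sigma_{\min}\ge2\pi^2$, we have $t<0.0508$. Therefore, for all $h$, $\beta$ and $k$,

$$0.998\,e_{\lfloor k/3\rfloor}\le\psi_k^W(B_D)\le e_{\lfloor k/3\rfloor},\qquad e_k^+\le\psi_k^W(B_T)\le1.053\,e_k^+.$$

Table 4.1 compares the values reported in [19] with bounds evaluated from (1.2) and Theorems 2.1 and 2.2.

**Table 4.1.** Euclidean condition numbers for Example 4.1.

| $h$ | $2^{-3}$ | $2^{-4}$ | $2^{-5}$ |
|---|---|---|---|
| $\Delta_1$ | $1.01\times10^4$ | $5.11\times10^4$ | $2.17\times10^5$ |
| Lower bound for $\kappa^*(B_D)$, $\beta=10^{-10}$ | $1.2\times10^8$ | $3.2\times10^8$ | $8.1\times10^8$ |
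| $\Delta_2$ | $5.19\times10^7$ | $1.14\times10^9$ | $1.97\times10^{10}$ |
| Upper bound for $\kappa^*(B_T)$, all $\beta$ | $3.16$ | $3.16$ | $3.16$ |

For this example the range of (3.11) can be enlarged, but some restriction on $\beta$ is necessary.

**Theorem 4.1.** *In Example 4.1, the following hold for both preconditioners.*

1. *We have $e_n\ge\frac12e^{-6n\theta}$ for $1\le n\le ch^{-3/2}$. Hence, for sufficiently small fixed $\varepsilon$, (3.11) holds for $0<\beta\le h$.*
2. *For fixed $\beta>0$ and $\varepsilon>0$, we have $k(\varepsilon)=o(h^{-2})$ as $h\to0$.*

*Proof.* (1) We have $\mu_j\asymp j^2$ and $\mu_{j+1}-\mu_j\le C(j+1)$. Given $X\in[0,\mu_{J-1}]$, subtract the largest $\mu_i\le X$, allowing $\mu_0=0$. The remainder is $O(h^{-1})$. A second such subtraction leaves $O(h^{-1/2})$, and replacing a zero index by one costs $O(1)$. Since $\sigma_{\max}=2\mu_{J-1}$, every point of $[-1,1]$ is within $Ch^{3/2}$ of a point $\pm2\sigma_l/\sigma_{\max}$.

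Let $q$ attain $e_n$, and put

$$P(x)=q(1+px^2/4),\qquad f(x)=P(x)(1-x^2)^{2n},\qquad N=\|f\|_{[-1,1]}.$$

On $[-1/2,1/2]$ we have $|P|\le(4/3)^{2n}N$. By (C2), $|P|\le(16/3)^{2n}N$ on $[-1,1]$. Thus $|f|$ attains $N$ at a point with $1-x^2\ge3/16$, so that $|x|<0.91$.

Bernstein's inequality gives $|f'|\le CnN$ on $[-0.95,0.95]$. If $nh^{3/2}$ is small enough, then $|f|\ge N/2$ at one of the points $\pm2\sigma_l/\sigma_{\max}$ in this interval. Hence $N\le2e_n$. With $\delta=p^{-1/2}$, the Bernstein–Walsh inequality gives

$$1\le|f(2\mathrm i\delta)|\le Ne^{6n\operatorname{arsinh}(2\delta)}\le2e_ne^{6n\theta}.$$

The step count follows as in Theorem 3.1.

(2) Fix $\eta>0$. A prime $\ell\equiv3\pmod4$ cannot divide a sum of two squares to exactly the first power, and the product of $1-\ell^{-1}+\ell^{-2}$ over these primes is zero. Take $L$ to be the product of the squares of sufficiently many such primes. Then there is a set $\mathcal S=-\mathcal S$ of at most $\eta L$ residue classes modulo $L$ containing every sum of two squares. Define

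$$f(z)=\Bigl(\frac{\sin\eta z}{\eta z}\Bigr)^2\prod_{r\in\mathcal S}\sin^2\frac{z-\pi^2r}{\pi L}.$$

This even entire function has exponential type at most $3\eta$ and only real zeros. It vanishes at every $\pi^2(i^2+j^2)$, including zero. On each horizontal strip it is $O((1+|z|^2)^{-1})$.

Put $s=\sigma_{\max}$. By the Paley–Wiener theorem and Poisson summation, $\sum_{j\in\mathbb Z}f(s(\varphi+j\pi))$ is an even, $\pi$-periodic trigonometric polynomial in $\varphi$ of degree at most $3\eta s$. It therefore equals $P_s(s\sin\varphi)$ for an even real polynomial $P_s$ of degree at most $3\eta s$. Separating the term $j=0$ gives

$$P_s(z)=f(s\arcsin(z/s))+O(s^{-2}),$$

uniformly on $[-s,s]$ and on each fixed compact set. Thus $P_s\to f$ locally uniformly, and $|P_s(x)|\le C_\eta/(1+x^2)$ on $[-s,s]$.

Each $\mu_i+\mu_j$ is at least $c(i^2+j^2)$, and it tends to $\pi^2(i^2+j^2)$ for fixed $i,j$. Hence $P_s\to0$ uniformly on $\{0,\sigma_1,\dots,\sigma_m\}$, while $P_s(\mathrm i/\sqrt\alpha)\to f(\mathrm i/\sqrt\alpha)\ne0$. The polynomial $q$ defined by

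$$q(1+\alpha z^2)=P_s(z)/P_s(\mathrm i/\sqrt\alpha)$$

shows that $e_n^+\to0$ for $n=\lfloor2\eta s\rfloor$. By (1.2), (2.2) and (2.4), $k(\varepsilon)\le6\eta\sigma_{\max}$ for small $h$. Since $\eta$ was arbitrary, the assertion follows. □

## 5. Conclusion

We have found the optimal eigenvector condition numbers for both of Bai's preconditioners in the mass-matrix norm, together with two-sided worst-case GMRES estimates for every $\beta>0$. Under (FE), and for a sufficiently small fixed tolerance, the worst-case step count has order $1+\sqrt\beta\,h^{-2}$ when $\beta\le h^2$. It is bounded under refinement precisely when $\beta=O(h^4)$. In the model example the same order holds for $\beta\le h$ and fails for fixed $\beta$. The exact order for $h\ll\beta\le1$ in that example is not determined here.
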